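\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Regret and Cumulative Constraint Violation Bounds\\ for Online Convex Optimization with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Yi, Li, Yang, Xie, Chai, and Johansson (2021), which states that their virtual queue algorithm has $\calO(T^{\max\{c,1-c\}})$ static regret and $\calO(T^{(1-c)/2})$ cumulative constraint violation for every $c\in(0,1)$. The proof consists of the usual telescoping sum for online gradient descent and one quadratic inequality. It applies to the same algorithm with the same parameters, and it needs neither Lipschitz constraint functions nor the original upper bound on the penalty parameter. The same two steps recover the other guarantees of that work, for strongly convex losses and for arbitrary comparator sequences. They also show that, on a bounded domain, the algorithm has $\calO(1)$ cumulative constraint violation under the Slater condition, a question which that work left open.
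\end{abstract}

\section{Introduction}

In online convex optimization, a learner commits to a point $x_t$ at each round $t$ and is then shown a convex loss function $f_t$. After $T$ rounds, the decisions $x_{[T]}=(x_1,\dots,x_T)$ are compared with a sequence $y_{[T]}$ in the feasible set $\calX$ through the regret
\begin{align*}
\Reg(x_{[T]},y_{[T]})=\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big).
\end{align*}
The regret is called static when the comparator is constant. Projected online gradient descent has $\calO(\sqrt T)$ static regret \citep{zinkevich}, and strong convexity lowers this to $\calO(\log T)$ \citep{hazan}. Against a comparator with path-length $P_T=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|$, the optimal order is $\sqrt{T(1+P_T)}$ \citep{zhang}.

These methods project onto $\calX$, which can be expensive when $\calX=\{x\in\X:g(x)\le\mathbf 0_m\}$ is cut out of a simple set $\X$ by $m$ convex inequalities. \citet{mahdavi} therefore let the learner play in $\X$ and asked only that $\|[\sum_t g(x_t)]_+\|$ be small. They obtained $\calO(\sqrt T)$ static regret with $\calO(T^{3/4})$ violation. \citet{jenatton} turned this into a trade-off. \citet{yu} lowered the violation to $\calO(T^{1/4})$, and to $\calO(1)$ under the Slater condition. In this metric, slack in one round can offset violation in another. \citet{yuan} ruled this out by clipping before summing, which leads to the cumulative constraint violation
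\begin{align*}
V_T=\sum_{t=1}^T\|h_t\|,\qquad h_t=[g(x_t)]_+ .
\end{align*}

The main theorem of \citet{yi}, their Theorem~1, states that a clipped version of the algorithm of \citet{yu} has $\calO(T^{\max\{c,1-c\}})$ static regret and $V_T=\calO(T^{(1-c)/2})$. Its proof follows the squared norm of a virtual queue, and the obstacle is the second order term $\sum_t\|h_t\|^2$. The customary estimate $F^2T$, where $F$ bounds $\|g\|$, would give only $V_T=\calO(\sqrt T)$. \citet{yi} therefore cancel this term. They apply a polarization identity to an extra term in the multiplier, bound the resulting error by Lipschitz continuity of $g$, and offset it with a multiple of $\|x_{t+1}-x_t\|^2$ saved from the regret analysis. The last step restricts the penalty parameter.

\medskip\noindent{\bf Contributions}: This paper shows that no cancellation is needed. The second order term satisfies
\begin{align*}
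\sum_{t=1}^T\|h_t\|^2\le FV_T,
\end{align*}
and it appears in an upper bound for $V_T^2$, so it costs only an additive constant. This removes the polarization identity, the Lipschitz estimate, the saved quadratic term, and the parameter restriction. Comparing objective values in the update also avoids subgradients of $[g]_+$. The complete proof of the main theorem (Theorem~\ref{thm:1}) is in Appendices~\ref{app:pair}--\ref{app:thm1} and quotes no outside result. The remaining appendices use the same two lemmas to recover the other guarantees of \citet{yi} and to answer their question about the Slater condition (Corollary~\ref{cor:slater}).

We know of no earlier proof of this theorem other than the original one. Table~\ref{tab} lists the closest analyses. \citet{guo} and \citet{wang} obtained the better bound $V_T=\calO(1)$ for different algorithms, whose queues are forced to stay above a large floor. Their proofs divide by that floor, so they do not apply to the algorithm of \citet{yi}, whose queue starts at zero and has no floor. \citet{sinha} gave a short analysis of another algorithm, which allows adversarial constraints and has a larger violation bound.

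The tools used here are known. Lemma~\ref{lem:step} is the standard inequality for a proximal gradient step \citep{chen,duchi}; with a clipped penalty, it is the self-bounding property of \citet[Lemma~1]{guo}. Reading both guarantees from one inequality, by bounding the regret below by $-FT$, goes back to \citet{mahdavi}, and the same plan is followed by \citet{yi} and \citet{sinha}. Expanding the square in Lemma~\ref{lem:pair} is the same algebra as summing a quadratic drift, and solving a quadratic inequality for the quantity of interest is familiar from small-loss bounds \citep{cbl}. What this paper adds is the observation that this last device can replace the whole cancellation argument.

\begin{table}[ht]
\caption{Related analyses of cumulative constraint violation for convex losses.}
\label{tab}
\centering\small
\begin{tabular}{lcccl}
\toprule
Reference & Algorithm~\ref{alg:1}? & Static regret & $V_T$ & Device for bounding $V_T$\\
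\midrule
\citet{guo} & No & $\calO(\sqrt T)$ & $\calO(1)$ & Floor on the queue\\
\citet{sinha} & No & $\calO(\sqrt T)$ & $\calO(\sqrt T\log T)$ & Exponential potential\\
\citet{wang} & No & $\calO(\sqrt T)$ & $\calO(1)$ & Doubly bounded queue\\
\citet{yi} & Yes & $\calO(T^{\max\{c,1-c\}})$ & $\calO(T^{(1-c)/2})$ & Lipschitz cancellation\\
This paper & Yes & $\calO(T^{\max\{c,1-c\}})$ & $\calO(T^{(1-c)/2})$ & $\|h_t\|^2\le F\|h_t\|$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Outline}: Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:main} states the algorithms and their guarantees, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\medskip\noindent{\bf Notations}: We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the 1-norm. Inequalities between vectors and the positive part $[\cdot]_+$ are taken coordinate by coordinate. The vectors $\mathbf 0_m$ and $\mathbf 1_m$ consist of $m$ zeros and $m$ ones. Asymptotic bounds are for $T\ge2$.

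\section{Problem Formulation}\label{sec:problem}

\subsection{Basic Definitions}

For $f:\X\to\mathbb R$, the symbol $\partial f(x)$ denotes a chosen subgradient at $x$. Thus
\begin{align}\label{eq:subgrad}
f(x)-f(y)\le\ip{\partial f(x)}{x-y}-\mu\|x-y\|^2,\quad\forall x,y\in\X,
\end{align}
holds with $\mu=0$. As in \citet{yi}, $f$ is called $\mu$-strongly convex if \eqref{eq:subgrad} holds with $\mu>0$.

\subsection{Problem Formulation}

The learner knows $\X\subseteq\mathbb R^p$ and $g:\X\to\mathbb R^m$, and the set $\calX=\{x\in\X:g(x)\le\mathbf 0_m\}$ is non-empty. At round $t$, the learner picks $x_t\in\X$ and then observes $\partial f_t(x_t)$.

\begin{assumption}\label{as:1}
$\X$ is a closed convex set, each $f_t:\X\to\mathbb R$ is convex, and each component of $g$ is convex and continuous.
\end{assumption}

\begin{assumption}\label{as:2}
For some $F>0$, we have $|f_t(x)-f_t(y)|\le F$ and $\|g(x)\|\le F$ for all $t$ and all $x,y\in\X$.
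\end{assumption}

\begin{assumption}\label{as:3}
For some $G>0$, the subgradient $\partial f_t(x)$ exists and $\|\partial f_t(x)\|\le G$ for all $t$ and all $x\in\X$.
\end{assumption}

These follow from Assumptions~1--3 of \citet{yi}, which also require $\|\partial g(x)\|\le G$ and so make $g$ Lipschitz. We keep only continuity of $g$, so that $\calX$ is closed and the update below has a minimizer.

\section{Main Results}\label{sec:main}

Theorems~\ref{thm:1}--\ref{thm:3} and Corollaries~\ref{cor:sc}--\ref{cor:known} are the results of \citet{yi} with the same numbers. Here they are proved under the weaker assumptions above and for every $\gamma_0>0$, in place of $\gamma_0\le1/(\sqrt2G)$.

\subsection{The Basic Approach}

Algorithm~\ref{alg:1} is Algorithm~1 of \citet{yi}, with the loop index shifted by one.

\begin{algorithm}[ht]
\caption{\citep{yi}}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input}: $\gamma_0>0$, non-increasing stepsizes $\alpha_t>0$, and $\gamma_t=\gamma_0/\sqrt{\alpha_t}$.
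\STATE \textbf{Initialize}: $q_0=\mathbf 0_m$ and $x_1\in\X$.
\FOR{$t=1,2,\dots$}
\STATE Set $u_t=\partial f_t(x_t)$, $h_t=[g(x_t)]_+$, $q_t=q_{t-1}+\gamma_th_t$, $\hat q_t=q_t+\gamma_th_t$, and
\begin{align}\label{eq:update}
x_{t+1}=\argmin_{x\in\X}\big\{\alpha_t\ip{u_t}{x}+\alpha_t\gamma_{t+1}\ip{\hat q_t}{[g(x)]_+}+\|x-x_t\|^2\big\}.
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma contains everything that we use about the update.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:1}, run Algorithm~\ref{alg:1} with arbitrary vectors $u_t$ of norm at most $G$, and put
\begin{align*}
\pi_t=\alpha_t\gamma_{t+1}\ip{q_t}{h_{t+1}}=\sum_{s=1}^t\alpha_t\gamma_{t+1}\gamma_s\ip{h_s}{h_{t+1}}\ge0 .
\end{align*}
Then, for every $t$ and every $y\in\calX$,
\begin{align}
\alpha_t\ip{u_t}{x_{t+1}-y}+\pi_t&\le\|x_t-y\|^2-\|x_{t+1}-y\|^2-\|x_{t+1}-x_t\|^2,\label{eq:raw}\\
\alpha_t\ip{u_t}{x_t-y}+\pi_t&\le\|x_t-y\|^2-\|x_{t+1}-y\|^2+G^2\alpha_t^2/4.\label{eq:step}
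\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

We can now state the main theorem. Write $\Reg_T(y)=\sum_{t=1}^T(f_t(x_t)-f_t(y))$.

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{as:1}--\ref{as:3}, fix $T\ge1$, $c\in(0,1)$, and $\alpha_0,\gamma_0>0$. Run Algorithm~\ref{alg:1} with $\alpha_t=\alpha:=\alpha_0/T^c$ for all $t$. Then, for every $y\in\calX$,
\begin{align}
\Reg_T(y)&\le\frac{\|x_1-y\|^2}{\alpha}+\frac{G^2\alpha T}{4}=\calO(T^{\max\{c,1-c\}}),\label{eq:reg}\\
V_T&\le mF+\frac{\sqrt{2m}}{\gamma_0}\Big(\|x_1-y\|^2+\frac{G^2\alpha^2T}{4}+F\alpha T\Big)^{1/2}=\calO(T^{(1-c)/2}).\label{eq:vio}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm1}.
\end{proof}

Taking $y$ to be the best fixed decision gives Theorem~1 of \citet{yi}. As there, the regret constant involves the distance from $x_1$ to that decision. The bound \eqref{eq:reg} is their explicit bound with $G^2/4$ in place of $G^2/2$. The bound \eqref{eq:vio} has the same leading term as theirs, namely $\gamma_0^{-1}\sqrt{2mF\alpha_0}\,T^{(1-c)/2}$. The only cost of the shorter argument is that the additive constant $mF$ replaces a term of size at most $\sqrt mF$.

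The proof uses $\hat q_t$ only through $\hat q_t\ge q_t$, so the extra term $\gamma_th_t$ in $\hat q_t$ could be deleted from the algorithm. When $g\equiv\mathbf 0_m$, Lemma~\ref{lem:step} and its telescoping sum are just the usual analysis of online gradient descent. The constraints add only Lemma~\ref{lem:pair}, whose proof takes two lines.

For decreasing stepsizes, we apply the same argument on each dyadic block of rounds, where the stepsize is constant up to a factor of two. This gives the next three results.

\begin{corollary}\label{cor:sc}
Under Assumptions~\ref{as:1}--\ref{as:3}, let every $f_t$ be $\mu$-strongly convex. Then Algorithm~\ref{alg:1} with $\alpha_t=1/(\mu t)$ and any $\gamma_0>0$ satisfies $\Reg_T(y)=\calO(\log T)$ for all $y\in\calX$, and $V_T=\calO(\log T)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:varying}.
\end{proof}

\begin{assumption}\label{as:4}
For some $D>0$, we have $\|x-y\|\le D$ for all $x,y\in\X$.
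\end{assumption}

\begin{theorem}\label{thm:2}
Under Assumptions~\ref{as:1}--\ref{as:4}, run Algorithm~\ref{alg:1} with $\alpha_t=\alpha_0/t^c$, where $c\in(0,1)$ and $\alpha_0,\gamma_0>0$. Then, for every $y_{[T]}\in\calX^T$,
\begin{align*}
\Reg(x_{[T]},y_{[T]})=\calO\big(T^{1-c}+T^c(1+P_T)\big),\qquad V_T=\calO(T^{(1-c)/2}).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:varying}.
\end{proof}

\begin{corollary}\label{cor:known}
If $P_T$ is known and $\alpha_0=(1+P_T)^c$ in Theorem~\ref{thm:2}, then
\begin{align*}
\Reg(x_{[T]},y_{[T]})&=\calO\big(T^c(1+P_T)^{1-c}+T^{1-c}(1+P_T)^c\big),\\
V_T&=\calO\big(T^{(1-c)/2}(1+P_T)^{c/2}\big).
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:varying}.
\end{proof}

After their Theorem~1, \citet{yi} asked whether Algorithm~\ref{alg:1} has $V_T=\calO(1)$ under the Slater condition. The difficulty they identified is that $[g]_+$ is never negative. The same difficulty later led \citet{yi23} to a different update for adversarial constraints. For fixed constraints, the Slater point can instead be used to bound the distance to $\calX$ by the violation, as in \citet{robinson}, and clipping does not affect that bound.

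\begin{corollary}\label{cor:slater}
In the setting of Theorem~\ref{thm:1}, suppose also that Assumption~\ref{as:4} holds and that $g(\bar x)\le-\epsilon\mathbf 1_m$ for some $\bar x\in\X$ and $\epsilon>0$. Then
\begin{align*}
V_T\le mF+\frac{2m\alpha_0GD}{\epsilon\gamma_0^2T^c}+\frac{\sqrt{2m}\,D}{\gamma_0}=\calO(1).
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:slater}.
\end{proof}

\subsection{The Expert-Tracking Approach}

When $P_T$ is unknown, \citet{yi} follow \citet{zhang} and average several copies of Algorithm~\ref{alg:1} with exponential weights. This is Algorithm~\ref{alg:2}.

\begin{algorithm}[ht]
\caption{\citep{yi}}\label{alg:2}
\begin{algorithmic}
\STATE \textbf{Input}: $\beta>0$ and $N$ copies of Algorithm~\ref{alg:1} with a common $\gamma_0$; copy $i$ has stepsizes $\alpha_{i,t}$ and iterates $x_{i,t}$.
\STATE \textbf{Initialize}: $w_{i,1}=\frac{N+1}{i(i+1)N}$ for $i\in[N]$.
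\FOR{$t=1,2,\dots$}
\STATE Play $x_t=\sum_iw_{i,t}x_{i,t}$, and advance every copy using the same vector $u_t=\partial f_t(x_t)$.
\STATE Set $l_{i,t}=\ip{u_t}{x_{i,t}-x_t}$, $Z_t=\sum_iw_{i,t}e^{-\beta l_{i,t}}$, and $w_{i,t+1}=w_{i,t}e^{-\beta l_{i,t}}/Z_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:3}
Under Assumptions~\ref{as:1}--\ref{as:4}, let $c\in(0,1)$, $\kappa\in[0,c]$, and $\alpha_0,\beta_0,\gamma_0>0$. Run Algorithm~\ref{alg:2} with $N=\lceil\kappa\log_2(1+T)\rceil+1$, $\beta=\beta_0/T^c$, and $\alpha_{i,t}=\alpha_02^{i-1}/t^c$. Then, for every $y_{[T]}\in\calX^T$,
\begin{align*}
\Reg(x_{[T]},y_{[T]})&=\calO\big(T^c(1+P_T)^{1-\kappa}+T^{1-c}(1+P_T)^\kappa\big),\\
V_T&=\calO(T^{(1-c+\kappa)/2}).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm3}.
\end{proof}

The choice $\kappa=c=1/2$ gives $\calO(\sqrt{T(1+P_T)})$ regret and $V_T=\calO(\sqrt T)$.

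\section{Conclusions}\label{sec:concl}

The usual regret analysis of Algorithm~\ref{alg:1} already bounds the sum of the pairwise products of the violations. Since each violation is bounded, these products control the total. This proves the main theorem of \citet{yi} without the cancellation argument and without the two hypotheses that it required. The proof relies on $g$ being fixed, because the penalty paid in the update must be evaluated with the same function as the next round's violation.

\appendix

\section{A Useful Lemma}\label{app:pair}

\begin{lemma}\label{lem:pair}
For finitely many vectors $h_t\in\mathbb R^m_+$ with $\|h_t\|\le F$, let $V=\sum_t\|h_t\|$ and $S=\sum_{s<t}\ip{h_s}{h_t}$. Then $V^2\le mFV+2mS$, and hence $V\le mF+\sqrt{2mS}$.
\end{lemma}
\begin{proof}
By nonnegativity, $V\le\sum_t\|h_t\|_1=\|\sum_th_t\|_1\le\sqrt m\,\|\sum_th_t\|$. Squaring gives
\begin{align*}
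V^2\le m\sum_t\|h_t\|^2+2mS\le mFV+2mS .
\end{align*}
Finally, $V^2\le bV+b'$ with $b,b'\ge0$ implies $V\le b+\sqrt{b'}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

The objective $\Phi$ in \eqref{eq:update} is a convex function plus $\|x-x_t\|^2$. So, for $\theta\in(0,1)$,
\begin{align*}
0\le\frac{\Phi(x_{t+1}+\theta(y-x_{t+1}))-\Phi(x_{t+1})}{\theta}
\le\Phi(y)-\Phi(x_{t+1})-(1-\theta)\|x_{t+1}-y\|^2 .
\end{align*}
Letting $\theta\to0$ gives $\Phi(x_{t+1})\le\Phi(y)-\|x_{t+1}-y\|^2$. The penalty term of $\Phi$ vanishes at $y\in\calX$, and it is at least $\pi_t$ at $x_{t+1}$ because $\hat q_t\ge q_t$. This proves \eqref{eq:raw}. Adding $\alpha_t\ip{u_t}{x_t-x_{t+1}}\le\|x_{t+1}-x_t\|^2+G^2\alpha_t^2/4$ gives \eqref{eq:step}. \qed

\section{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

The stepsize is constant, so $\alpha_t\gamma_{t+1}\gamma_s=\gamma_0^2$. Hence $\sum_{t=1}^{T-1}\pi_t=\gamma_0^2S$, where $S=\sum_{1\le s<t\le T}\ip{h_s}{h_t}$. Summing \eqref{eq:step} over $t\in[T]$, and using \eqref{eq:subgrad} and $\pi_T\ge0$, gives
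\begin{align}\label{eq:master}
\alpha\Reg_T(y)+\gamma_0^2S\le\|x_1-y\|^2+G^2\alpha^2T/4 .
\end{align}

\noindent{\bf (i)} Since $S\ge0$, \eqref{eq:master} gives \eqref{eq:reg}.

\smallskip\noindent{\bf (ii)} Since $\Reg_T(y)\ge-FT$, \eqref{eq:master} gives $\gamma_0^2S\le\|x_1-y\|^2+G^2\alpha^2T/4+F\alpha T$. Lemma~\ref{lem:pair} now gives \eqref{eq:vio}. \qed

\medskip
This completes the proof of the main theorem. The appendices below concern only the additional results.

\section{Proofs of Corollary~\ref{cor:sc}, Theorem~\ref{thm:2}, and Corollary~\ref{cor:known}}\label{app:varying}

\begin{lemma}\label{lem:varying}
Under Assumptions~\ref{as:1}, \ref{as:2}, and \ref{as:4}, run Algorithm~\ref{alg:1} with arbitrary vectors $u_t$ of norm at most $G$ and with $\alpha_t=a/t^c$, where $a>0$ and $c\in(0,1]$. Then, for every $y_{[T]}\in\calX^T$,
\begin{align}
\sum_{t=1}^T\ip{u_t}{x_t-y_t}&\le\frac{(D^2+2DP_T)T^c}{a}+\frac{G^2a}{4}\sum_{t=1}^Tt^{-c},\label{eq:dreg}\\
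V_T&\le\sum_{k=0}^{\lfloor\log_2T\rfloor}\Big(mF+\frac{2\sqrt m}{\gamma_0}\sqrt{D^2+GDa\,2^{k(1-c)}}\Big).\label{eq:dvio}
\end{align}
In particular, if $c<1$, then with constants independent of $a$,
\begin{align}\label{eq:orders}
\sum_{t=1}^T\ip{u_t}{x_t-y_t}=\calO\Big(\frac{(1+P_T)T^c}{a}+aT^{1-c}\Big),\qquad
V_T=\calO\big(\log T+\sqrt a\,T^{(1-c)/2}\big).
\end{align}
\end{lemma}
\begin{proof}
{\bf (i)} Put $y_{T+1}=y_T$ and $e_t=\|x_t-y_t\|^2\in[0,D^2]$. Then $\|x_{t+1}-y_t\|^2\ge e_{t+1}-2D\|y_{t+1}-y_t\|$, so \eqref{eq:step} gives
\begin{align*}
\ip{u_t}{x_t-y_t}\le\frac{e_t-e_{t+1}}{\alpha_t}+\frac{2D\|y_{t+1}-y_t\|}{\alpha_T}+\frac{G^2\alpha_t}{4},\quad t\in[T].
\end{align*}
Since $1/\alpha_t$ is non-decreasing, summation by parts gives $\sum_{t=1}^T(e_t-e_{t+1})/\alpha_t\le D^2/\alpha_T$. This proves \eqref{eq:dreg}.

\smallskip\noindent{\bf (ii)} Let $I=\{t\in[T]:2^k\le t<2^{k+1}\}$. For $s\le t$ in $I$, we have
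\begin{align*}
\alpha_t\gamma_{t+1}\gamma_s\ge\alpha_t\gamma_s^2=\gamma_0^2(s/t)^c\ge\gamma_0^2/2 .
\end{align*}
Fix $y\in\calX$ and sum \eqref{eq:raw} over those $t$ with $t,t+1\in I$. Using $\ip{u_t}{x_{t+1}-y}\ge-GD$ and dropping the terms of $\pi_t$ with $s\notin I$, we get
\begin{align*}
\frac{\gamma_0^2}{2}\sum_{s,t\in I,\ s<t}\ip{h_s}{h_t}\le D^2+GD\sum_{t\in I}\alpha_t\le D^2+GDa\,2^{k(1-c)} .
\end{align*}
Applying Lemma~\ref{lem:pair} to $(h_t)_{t\in I}$ and summing over $k$ proves \eqref{eq:dvio}.

For \eqref{eq:orders}, use $\sum_{t\le T}t^{-c}\le T^{1-c}/(1-c)$ in \eqref{eq:dreg}. In \eqref{eq:dvio}, split the square root and sum the geometric series.
\end{proof}

Theorem~\ref{thm:2} and Corollary~\ref{cor:known} follow from \eqref{eq:subgrad} and \eqref{eq:orders}, with $a=\alpha_0$ and $a=(1+P_T)^c$ respectively.

For Corollary~\ref{cor:sc}, combine \eqref{eq:subgrad} with \eqref{eq:step} to get
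\begin{align*}
f_t(x_t)-f_t(y)\le\mu(t-1)\|x_t-y\|^2-\mu t\|x_{t+1}-y\|^2+\frac{G^2}{4\mu t}.
\end{align*}
Summing gives $\Reg_T(y)\le G^2(1+\ln T)/(4\mu)$. Next, adding \eqref{eq:subgrad} for $(x,y)$ and for $(y,x)$ gives $2\mu\|x-y\|^2\le2G\|x-y\|$, so Assumption~\ref{as:4} holds with $D=G/\mu$. With $c=1$ and $a=1/\mu$, the summands in \eqref{eq:dvio} do not depend on $k$. Hence $V_T=\calO(\log T)$. \qed

\section{Proof of Corollary~\ref{cor:slater}}\label{app:slater}

Let $p_t$ be the projection of $x_t$ onto $\calX$, and let $r_t=x_t-p_t$. By convexity of $g$, the point $(\epsilon x_t+\|h_t\|\bar x)/(\epsilon+\|h_t\|)$ lies in $\calX$. Therefore $\|r_t\|\le D\|h_t\|/\epsilon$.

Take $y=p_{t+1}$ in \eqref{eq:raw}. The right-hand side then equals $2\ip{x_t-x_{t+1}}{r_{t+1}}$. The projection satisfies $\ip{p_t-p_{t+1}}{r_{t+1}}\le0$, so
\begin{align*}
\pi_t\le\alpha G\|r_{t+1}\|+2\ip{r_t-r_{t+1}}{r_{t+1}}
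\le\frac{\alpha GD}{\epsilon}\|h_{t+1}\|+\|r_t\|^2-\|r_{t+1}\|^2 .
\end{align*}
Summing over $t\in[T-1]$ gives $\gamma_0^2S\le\alpha GDV_T/\epsilon+D^2$, with $S$ as in Appendix~\ref{app:thm1}. By Lemma~\ref{lem:pair},
\begin{align*}
V_T^2\le\Big(mF+\frac{2m\alpha GD}{\epsilon\gamma_0^2}\Big)V_T+\frac{2mD^2}{\gamma_0^2}.
\end{align*}
Solving this inequality as in that lemma gives the claim. \qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:thm3}

Lemma~\ref{lem:varying} applies to copy $i$ with $a=\alpha_02^{i-1}$.

\smallskip\noindent{\bf (i)} We use the standard exponential weights argument \citep{cbl,zhang}. We have $\sum_iw_{i,t}=1$, $\sum_iw_{i,t}l_{i,t}=0$, and $|l_{i,t}|\le GD$. Bounding $l\mapsto e^{-\beta l}$ by its chord on $[-GD,GD]$ gives $Z_t\le\cosh(\beta GD)\le e^{(\beta GD)^2/2}$. Since $1\ge w_{i,T+1}=w_{i,1}e^{-\beta\sum_tl_{i,t}}/\prod_tZ_t$, every $i\in[N]$ satisfies
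\begin{align}\label{eq:hedge}
\sum_{t=1}^T\ip{u_t}{x_t-x_{i,t}}\le\frac{\ln(i(i+1))}{\beta}+\frac{\beta G^2D^2T}{2}.
\end{align}
Let $R=1+P_T/D\in[1,T]$ and choose $i=\lfloor\kappa\log_2R\rfloor+1\in[N]$, so that $R^\kappa/2<2^{i-1}\le R^\kappa$. By \eqref{eq:orders},
\begin{align*}
\sum_{t=1}^T\ip{u_t}{x_{i,t}-y_t}=\calO(T^cR^{1-\kappa}+T^{1-c}R^\kappa).
\end{align*}
Since $\kappa<1$, we have $\ln(i(i+1))=\calO(R^{1-\kappa})$, so the right-hand side of \eqref{eq:hedge} obeys the same bound. Adding the two estimates and using \eqref{eq:subgrad} proves the regret bound.

\smallskip\noindent{\bf (ii)} The function $x\mapsto\|[g(x)]_+\|$ is convex and nonnegative, so $\|[g(x_t)]_+\|\le\sum_i\|[g(x_{i,t})]_+\|$. Summing \eqref{eq:orders} over the copies and using $2^N\le4(1+T)^\kappa$ gives
\begin{align*}
V_T=\calO\big(N\log T+2^{N/2}T^{(1-c)/2}\big)=\calO(T^{(1-c+\kappa)/2}),
\end{align*}
which is the stated violation bound. \qed

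\end{document}
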